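\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ul}{\underline{u}}
\newcommand{\ol}{\overline{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Se}{\mathcal{S}_\varepsilon}

\title{Global Convergence of a One-Sided Deep Galerkin Method for Nonlinear Elliptic PDEs without Uniqueness or Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Galerkin Method (DGM) and Physics-Informed Neural Networks (PINNs) train a neural network on the squared residual of a partial differential equation (PDE). Global convergence is known for semilinear equations with a unique solution and an everywhere surjective linearization. Without surjectivity, training can fail at every large width. We show that both hypotheses can be dropped if the squared residual is replaced by a one-sided objective function modelled on Perron's method. Given an ordered subsolution and strict supersolution, gradient descent started at the subsolution approximates a solution to any prescribed accuracy, for all large widths and training times. This solution does not depend on the network: it is the infimum of the strict supersolutions above the starting point. The theorem holds in every dimension, for uniformly elliptic Bellman operators with non-convex, non-monotone lower-order terms, and for cooperative systems of such equations. As a consequence, gradient descent also computes the viscosity solutions of uniformly elliptic Isaacs equations with finitely many controls.
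\end{abstract}

\section{Introduction}

DGM \cite{DGM} and PINNs \cite{PINNs} represent the solution of a PDE by a neural network and reduce its squared residual by gradient descent. The objective function is non-convex, so the basic question is whether training ends at a solution. This was answered for linear elliptic equations in \cite{JSC}. Sirignano, Spiliopoulos and Cohen \cite{SSC} answered it for semilinear equations $\mathcal{L}u+f(u,\nabla u)=g$ with bounded $f$, under two hypotheses: the solution is unique, and the linearized operator is surjective at \emph{every} function.

Surjectivity is what forces the residual to vanish at a critical point. It fails for the Allen--Cahn, Fisher--KPP and Bratu equations whenever they have several solutions. It also cannot be omitted: Theorem \ref{T:fail} gives an equation with a unique solution on which the algorithm of \cite{SSC} stays near zero for all time. In this paper we remove both hypotheses by changing the objective function. The same change allows us to treat fully nonlinear equations.

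We consider the Dirichlet problem for $u=(u_1,\dots,u_m)$,
\begin{equation}\label{PDE}
F_i[u]:=G_i(x,u_i,\nabla u_i,D^2u_i)+f_i(x,u,\nabla u_i)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\R^n$, $G_i$ is convex and uniformly elliptic, and $f_i$ is Lipschitz. The main case is $m=1$, where no sign, monotonicity or convexity condition is placed on $f$. Suppose that a subsolution $\ul$ is known. We add it to the network of \cite{SSC}:
\begin{equation}\label{Net}
Q^N(x;\theta)=\ul(x)+\eta(x)N^{-\beta}\sum_{l=1}^N c^l\sigma(w^l\cdot x+b^l),\qquad \tfrac12<\beta<1.
\end{equation}
Here $\eta$ vanishes on $\partial\Omega$, $c^l\in\R^m$, and all parameters $\theta^l=(c^l,w^l,b^l)$ are trained. The objective function is
\begin{equation}\label{Obj}
J(Q)=\sum_{i=1}^m\int_\Omega\Big[\Phi\big(F_i[Q]-\delta\big)+\frac1\eps\big((\ul_i-Q_i)^+\big)^2-\eps Q_i\Big]\mu(dx),
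\end{equation}
where $\Phi$ is a smoothed positive part and $\delta,\eps$ are small. It rewards the network for rising while it remains nearly a subsolution above $\ul$. Like the DGM objective function, it is an average over $x$ and uses only the derivatives that appear in the PDE.

A formal calculation explains the choice. For $m=1$, a critical point $Q\ge\ul$ satisfies
\[
DF[Q]^*\big(\Phi'(F[Q]-\delta)\,\mu\big)=\eps\mu .
\]
The left side vanishes on the open set $\{F[Q]<\delta\}$ and the right side vanishes nowhere in $\Omega$. Hence $F[Q]\ge\delta$ everywhere, and if the first term of \eqref{Obj} is small then $Q$ nearly solves the PDE. No operator has been inverted.

Maximizing over subsolutions is the idea of Perron's method, and the least solution between two barriers is classically constructed by monotone iteration \cite{Amann,Sattinger}. For convex equations, this maximization is the linear programming approach to optimal control \cite{FV,dFVR}. Our contribution is the analysis of gradient descent when the equation is not convex and has no comparison principle. For nonlinear PDEs, \cite{ZL} proves convergence of random feature models to critical points, while \cite{ETO} shows that critical points of the squared residual need not be solutions even for well-posed problems. The attraction of PINNs to unstable equilibria is documented in \cite{Rohr}. Other approaches use a stop-gradient iteration \cite{QPDE,NeRI}, a second-order optimizer \cite{RSS}, or the residual of a monotone difference scheme \cite{BET}. We know of no earlier global convergence theorem that assumes only ordered barriers, or that covers Bellman and Isaacs operators with arbitrary ellipticity ratio.

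There are three difficulties. First, $J$ can have many local minimizers and need not be bounded below. Second, $J$ controls only the positive part of the residual, in $L^1$, so the $H^2$ bound used in \cite{SSC} is unavailable. Third, the neural tangent kernel \cite{JGH} has no spectral gap, so a small gradient gives information only in finitely many smooth directions.

We first show that no path of low objective value can cross a strict supersolution by more than a small amount. We then study sequences $Q_j$ that are asymptotically stationary in the directions $V-Q_j$, in the spirit of Cerami's condition \cite{Cerami}. Convexity in the Hessian lets us test such sequences with nonlinear functions of $Q_j$, although their Hessians need not converge. These tests lift the limit along a finite chain of subsolutions until it reaches the solution. Finally, we transfer the result to finite networks by a lazy training estimate \cite{COB}. The use of directions $V-Q$ with $V$ in the range of the kernel follows the proof of strong residual convergence in \cite{SSC}.

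Section \ref{S:main} states the assumptions and summarizes the results. Section \ref{S:alg} describes the algorithm and Section \ref{S:least} constructs the solution it selects. Section \ref{S:apriori} proves the \emph{a priori} bounds, Section \ref{S:stat} analyzes stationary sequences, and Section \ref{S:conv} proves global convergence. Section \ref{S:app} treats Isaacs equations and the counterexample for the squared residual.

\section{Assumptions and Main Results}\label{S:main}

Throughout, $\Omega\subset\R^n$ is a bounded domain with $C^\infty$ boundary, and
\[
X=\{Q\in C^2(\bar\Omega;\R^m):Q=0\text{ on }\partial\Omega\}
\]
carries the $C^2$ norm. Inequalities, scalar functions and addition of scalars act componentwise. For $r\in\R^m$ we write $|r|=\sum_i|r_i|$, and $|\nabla Q|=\sum_i|\nabla Q_i|$. We set
\[
\av{h}=\sum_i\int h_i\,d\mu,\qquad \norm{h}_1=\int|h|\,d\mu,\qquad \norm{h}_W=\int|h|\,dx+\int|\nabla h|\,d\mu ,
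\]
and let $W$ be the space of $h\in W^{1,1}_{loc}(\Omega)$ with $\norm{h}_W<\infty$. We abbreviate the two terms of \eqref{PDE} by $G[u]$ and $f[u]$.

\subsection{Main Assumptions}

\begin{assumption}\label{A:pde}
Each $G_i(x,r,p,M)$ is $C^\infty$ (up to $\partial\Omega$), is convex in $(r,p,M)$, and satisfies $\lambda I\le-\partial_MG_i\le\lambda^{-1}I$ for some $\lambda>0$. One of the following holds for all $i$:
\begin{itemize}
\item[(a)] $|\partial_rG_i|+|\partial_pG_i|\le C$ and $|\partial_xG_i|\le C(1+|r|+|p|+|M|)$;
\item[(b)] $G_i=-a_i(x):M+H_i(x,p)$ with $|H_i|\le C(1+|p|^2)$.
\end{itemize}
Each $f_i(x,r,p)$ is $C^2$, has bounded first and second derivatives in $(r,p)$, and satisfies $|\partial_xf_i|\le C(1+|r|+|p|)$. If $m>1$, the system is cooperative: $\partial_{r_l}f_i\le0$ for $l\ne i$.
\end{assumption}

\begin{assumption}\label{A:bar}
There are $\ul\in X\cap C^3(\bar\Omega)$ and $\ol\in C^2(\bar\Omega)$ with $\ul\le\ol$ and $F[\ul]\le0<F[\ol]$ on $\bar\Omega$.
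\end{assumption}

The algorithm does not use $\ol$. We let $\mathcal{I}=(\max_{i,x}F_i[\ul],\ \min_{i,x}F_i[\ol])$, an open interval containing all small positive numbers. The assumptions cover the following equations.
\begin{itemize}
\item The equations of \cite{SSC} with smooth data, without the uniqueness and surjectivity hypotheses. Solve $\mathcal{L}\psi=1$ with $\psi|_{\partial\Omega}=0$, and take the barriers $\pm K\psi$ with $K$ large.
\item Reaction-diffusion equations $-\Delta u+f(x,u)=0$ with barriers. Cutting off $f$ outside the range of the barriers does not change the solutions between them. For the Allen--Cahn equation one can take $\ul=0$ and $\ol=2$.
\item The equation $-\Delta u+|\nabla u|^2+u=g$ with smooth $g\ge0$, in any dimension. Here $\ul=0$ and $\ol$ is a large constant.
\item Smoothed Bellman equations with controlled diffusion (see Section \ref{S:app}). No Cordes condition is needed.
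\end{itemize}

\begin{assumption}\label{A:net}
The function $\eta\in C^\infty(\bar\Omega)$ is positive in $\Omega$, and $\eta=0$, $\nabla\eta\ne0$ on $\partial\Omega$. The activation $\sigma\in C^4_b(\R)$ is not constant. The initial parameters $\theta^l(0)$ are i.i.d.\ with all moments finite, $c^l$ has mean zero and is independent of $(w^l,b^l)$, and $(w^l,b^l)$ has full support in $\R^{n+1}$.
\end{assumption}

\begin{assumption}\label{A:loss}
The sampling measure is $\mu(dx)=\eta(x)dx$, with $\eta$ scaled so that $\mu(\Omega)=1$. The function $\Phi\in C^2(\R)$ is convex, vanishes exactly on $(-\infty,0]$, and has $\Phi'\le1$ and $\Phi''$ bounded.
\end{assumption}

For example, we may use $\tanh$ with Gaussian initialization and $\Phi(t)=t^+-\arctan t^+$. Assumptions \ref{A:pde}--\ref{A:loss} are in force through Section \ref{S:conv}.

\subsection{Summary of Main Results}

For $\delta\in\mathcal I$, the equation $F[u]=\delta$ has a least solution $u_\delta\in X$ above $\ul$ (Lemma \ref{L:chain}). As $\delta\downarrow0$, $u_\delta$ converges in $C^2$ to a solution $u_*$ of \eqref{PDE}. For scalar equations, $u_*$ is never linearly unstable.

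Theorem \ref{T:main} is the main result. Let $Q^N(t)$ be the network trained by gradient descent on \eqref{Obj}. For almost every $\delta\in\mathcal I$, every $\gamma>0$ and all sufficiently small $\eps$, there is a time $T$ such that
\[
\lim_{N\to\infty}\mathbb{P}\Big[\sup_{t\ge T}\Big(\norm{Q^N(t)-u_\delta}_W+\norm{F[Q^N(t)]-\delta}_1\Big)\le\gamma\Big]=1 .
\]
Since $T$ does not depend on $N$, the limits in width and time may be taken in either order. Corollary \ref{C:main} takes $\delta$ small and obtains the solution $u_*$ of \eqref{PDE}. Theorem \ref{T:isaacs} deduces convergence to viscosity solutions of Isaacs equations. Theorem \ref{T:fail} shows that the corresponding statement for the squared residual is false.

As in \cite{SSC}, we analyze continuous-time gradient descent with the exact gradient, and we do not obtain a rate. The norm $\norm{\cdot}_W$ is weaker than the $H^1$ norm used there.

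\section{Gradient Descent Algorithm}\label{S:alg}

Fix $\delta\in\mathcal I$. Write $J(Q)=P(Q)-\eps\av{Q}$, where $P\ge0$ is the sum of the two penalty terms in \eqref{Obj}. Note that $P(\ul)=0$. The functional $J$ is $C^1$ on $X$, and $J'$ is bounded and Lipschitz on bounded sets. The parameters evolve by
\begin{equation}\label{GD}
\frac{d\theta}{dt}=-N^{2\beta-1}\nabla_\theta J(Q^N(\cdot;\theta)),
\end{equation}
and $Q^N(t)=Q^N(\cdot;\theta(t))$. No clipping is used. Since $J$ decreases along \eqref{GD}, the relevant part of $X$ is the open set
\[
\Se=\text{the connected component of }\{Q\in X:J(Q)<J(\ul)+\eps\}\text{ containing }\ul .
\]
Let $\mathcal D$ be the set of functions
\begin{equation}\label{D}
V(x)=\ul(x)+\eta(x)\,\mathbb{E}\big[\zeta(w,b)\sigma(w\cdot x+b)\big],
\end{equation}
where $\zeta$ is bounded, measurable and $\R^m$-valued, and $(w,b)$ has the initial distribution.

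\begin{lemma}\label{L:dense}
$\mathcal D$ is dense in $X$.
\end{lemma}
\begin{proof}
Take for $\zeta$ a constant vector $c$ times the normalized indicator of a shrinking ball. This shows that the closure of the linear space $\mathcal D-\ul$ contains every function $\eta\,c\,\sigma(w\cdot x+b)$. The span of the functions $\sigma(w\cdot x+b)$ is $C^2$-dense on compact sets \cite[Theorem 3]{Hornik}. Hence the closure contains $\eta\,C^\infty(\bar\Omega;\R^m)$, which is the space of smooth functions vanishing on $\partial\Omega$. That space is dense in $X$: approximate in $C^2$ by smooth functions, and subtract their boundary values, extended along normals and cut off.
\end{proof}

Define the rescaled displacement $\vartheta(t)=N^{1/2-\beta}(\theta(t)-\theta(0))$, and let $|\cdot|_2$ be the Euclidean norm. Then \eqref{GD} reads $\dot\vartheta=-\nabla_\vartheta J$, so that $\frac{d}{dt}J(Q^N(t))=-|\dot\vartheta|_2^2$.

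\begin{lemma}\label{L:lazy}
Suppose $|J|\le\frac12$ on $\Se$. With probability tending to one as $N\to\infty$, the solution of \eqref{GD} is global, $Q^N(t)\in\Se$ for all $t$, and
\begin{equation}\label{energy}
\int_0^\infty|\dot\vartheta|_2^2\,dt\le1,\qquad |\vartheta(t)|_2\le\int_0^t|\dot\vartheta|_2\,ds\le\sqrt t .
\end{equation}
Let $V$ be as in \eqref{D}, and define $\xi^l=N^{-1/2}(\zeta(w^l(0),b^l(0)),0,0)$. Then, for each $T<\infty$, in probability,
\begin{equation}\label{lazy}
\sup_{t\le T}\Big|\dot\vartheta(t)\cdot(\xi-\vartheta(t))+J'(Q^N(t))\big(V-Q^N(t)\big)\Big|\to0 .
\end{equation}
\end{lemma}
\begin{proof}
The Marcinkiewicz--Zygmund inequality gives $\mathbb{E}\norm{Q^N(0)-\ul}_{W^{3,2n}}^{2n}\le CN^{n(1-2\beta)}$. By Sobolev embedding, $Q^N(0)\to\ul$ in $X$ in probability. If $Q^N(0)\in\Se$, the network stays in $\Se$ and $J$ decreases by at most one. This gives \eqref{energy}, which also excludes blow-up.

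Let $\psi_\theta=\eta\,c\,\sigma(w\cdot x+b)$. Its first two derivatives in $\theta=(c,w,b)$ have $C^2$ norm at most $C(1+|\theta|_2)^3$. The derivative of the network with respect to $\vartheta$ is the map
\[
\mathcal M_t\xi=N^{-1/2}\sum_l\nabla_\theta\psi_{\theta^l(t)}\,\xi^l\in X .
\]
Put $\nu=(1-\beta)/4$. With probability tending to one, $\max_l|\theta^l(0)|_2\le N^\nu$ and $N^{-1}\sum_l(1+|\theta^l(0)|_2)^6\le C$. As long as $t\le T$ and no $\theta^l$ has moved by more than one, we have $\norm{\mathcal M_t}\le C$. By \eqref{energy}, $Q^N(t)$ and $J'(Q^N(t))$ are then bounded by a constant $C_T$, and
\[
|\dot\theta^l|_2=N^{\beta-1}|J'(Q^N)\nabla_\theta\psi_{\theta^l}|_2\le C_TN^{\beta-1+3\nu}=C_TN^{-\nu}.
\]
For large $N$ these bounds therefore hold on all of $[0,T]$, and $\norm{\mathcal M_t-\mathcal M_0}\le C_TN^{-\nu}$. Consequently,
\[
Q^N(t)-Q^N(0)=\int_0^t\mathcal M_s\dot\vartheta(s)\,ds=\mathcal M_t\vartheta(t)+O(N^{-\nu}).
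\]
The law of large numbers in the separable Banach space $X$ gives $\mathcal M_0\xi\to V-\ul$, and $|\xi|_2\le\sup|\zeta|$. Thus $\mathcal M_t(\xi-\vartheta(t))-(V-Q^N(t))\to0$ in $X$, uniformly on $[0,T]$. Applying $J'(Q^N(t))$ proves \eqref{lazy}.
\end{proof}

\section{Least Solutions of the PDE}\label{S:least}

This section adapts the monotone iteration of \cite{Amann,Sattinger}. Fix $\Lambda$ with $\Lambda\ge1+\sup|\partial_rG_i|+\sum_l\sup|\partial_{r_l}f_i|$ for all $i$. Besides the linear Schauder and $W^{2,q}$ theory, we use three classical facts about scalar functions $v\in C^2(\bar\Omega)$ vanishing on $\partial\Omega$. They hold for a sufficiently small $\alpha>0$.
\begin{itemize}
\item[(E1)] If $v$ solves a linear uniformly elliptic equation, then $\norm{v}_{C^\alpha(\bar\Omega)}$ is bounded in terms of the ellipticity constant and the sup norms of $v$, the coefficients and the right side (Krylov--Safonov, \cite[Corollary 9.29]{GT}).
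\item[(E2)] In case (a), for each $h\in C^\alpha(\bar\Omega)$ the equation $G_i[v]+\Lambda v=h$ has a unique such solution, and $\norm{v}_{C^{2,\alpha}(\bar\Omega)}\le C(1+\norm{h}_{C^\alpha(\bar\Omega)})$ \cite{Safonov}.
\item[(E3)] In case (b), if $|v|\le K$ and $|a_i:D^2v|\le K(1+|\nabla v|^2)$, then $\norm{v}_{W^{2,q}}\le C(K,q)$ for each $q<\infty$ \cite{AC}.
\end{itemize}

\begin{lemma}\label{L:res}
(i) Let $v,v'\in C^2(\bar\Omega)$ and $\kappa\ge0$. If $v\le v'$ on $\partial\Omega$ and $F[v]+\Lambda v\le F[v']+\Lambda v'+\kappa$, then $v\le v'+\kappa$.

(ii) For $h\in C^\alpha$, the equation $F[v]+\Lambda v=h$ has a unique solution $\mathcal Th\in X\cap C^{2,\alpha}$. A bound on $\norm{h}_\infty$ gives a bound on $\norm{\mathcal Th}_{C^\alpha}$, and a bound on $\norm{h}_{C^\alpha}$ gives one on $\norm{\mathcal Th}_{C^{2,\alpha}}$.
\end{lemma}
\begin{proof}
(i) Suppose $d=\max_{i,x}(v_i-v_i')>0$, attained at $(i,x)$. Then $x\in\Omega$, and at this point $\nabla v_i=\nabla v_i'$ and $D^2v_i\le D^2v_i'$. Ellipticity and cooperativity give $F_i[v]-F_i[v']\ge-(\Lambda-1)d$ at $x$. Hence $d\le\kappa$.

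(ii) Multiply $f$ in case (a), and $H+f$ in case (b), by $\tau\in[0,1]$. Part (i) still applies and bounds any solution by $\norm{h}_\infty+C$. In case (a), (E1) applied to each component gives the $C^\alpha$ bound. The $C^{2,\alpha}$ bound follows from (E2), the inequality $\norm{f[v]}_{C^\alpha}\le C(1+\norm{v}_{C^{1,\alpha}})$, and interpolation. In case (b), both bounds follow from (E3) and the Schauder estimate. Moving the terms that contain $\tau$ to the right side defines a compact homotopy on $C^{1,\alpha}$ which is constant at $\tau=0$. The Leray--Schauder theorem gives existence, and (i) gives uniqueness.
\end{proof}

\begin{lemma}\label{L:chain}
For $\delta\in\mathcal I$ there is $u_\delta\in X$ with $F[u_\delta]=\delta$ and $u_\delta\ge\ul$, which lies below every $U\in C^2(\bar\Omega)$ with $U\ge\ul$ and $F[U]\ge\delta$. The family $u_\delta$ is nondecreasing in $\delta$ and bounded in $C^{2,\alpha}$. For every $\tau>0$ there is a finite chain in $X$,
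\[
\ul=v_0\le v_1\le\dots\le v_K=u_\delta,\qquad F[v_k]\le\delta,\qquad v_k-v_{k-1}\le\tau .
\]
\end{lemma}
\begin{proof}
Let $h_0=F[\ul]+\Lambda\ul$ and $h_{k+1}=\delta+\Lambda\mathcal Th_k$. Then $\mathcal Th_0=\ul$ and $h_1\ge h_0$. By Lemma \ref{L:res}(i) and induction, $h_k$ and $\mathcal Th_k$ are nondecreasing, and $\mathcal Th_k\le U$ for each $U$ as in the statement. Taking $U=\ol$ bounds $h_k$ in $L^\infty$. Lemma \ref{L:res}(ii) then bounds $h_k$ in $C^\alpha$ and $\mathcal Th_k$ in $C^{2,\alpha}$, uniformly in $k$ and $\delta$. The limit $u_\delta$ of $\mathcal Th_k$ is the required solution. Taking $U=u_{\delta'}$ with $\delta'>\delta$ gives monotonicity in $\delta$.

If $h$ lies on the segment from $h_k$ to $h_{k+1}$, then
\[
F[\mathcal Th]=h-\Lambda\mathcal Th\le h_{k+1}-\Lambda\mathcal Th_k=\delta .
\]
The map $\mathcal T$ preserves order and is continuous in the sup norm. Subdivide finitely many of these segments, until $\mathcal Th_k$ is within $\tau$ of $u_\delta$, and append $u_\delta$.
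\end{proof}

It follows that $u_*=\lim_{\delta\downarrow0}u_\delta$ exists in $C^2$, solves \eqref{PDE}, and is the infimum of all $U\ge\ul$ with $F[U]>0$ on $\bar\Omega$. If \eqref{PDE} has only one solution between the barriers, it is $u_*$.

\begin{remark}
Let $m=1$. The function $y=u_\delta-u_*\ge0$ solves a linear equation $L_\delta y=\delta>0$, so $L_\delta$ has nonnegative principal eigenvalue \cite{BNV}. The coefficients of $L_\delta$ converge uniformly to those of $DF[u_*]$, whose principal eigenvalue is therefore also nonnegative. For the Allen--Cahn equation with $\ul=0$, this means that $u_*$ is a positive solution whenever the zero solution is linearly unstable.
\end{remark}

\begin{definition}
A number $\delta\in\mathcal I$ is \emph{regular} if $\rho(s):=\sup_\Omega|u_{\delta+s}-u_{\delta-s}|=o(\sqrt s)$ as $s\downarrow0$.
\end{definition}

\begin{lemma}\label{L:reg}
Almost every $\delta\in\mathcal I$ is regular.
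\end{lemma}
\begin{proof}
The function $y=u_{\delta+s}-u_{\delta-s}\ge0$ solves a linear system with right side $2s$, coupled only in its zeroth-order terms. The coefficients are bounded independently of $s$, and the leading ones are uniformly elliptic and bounded in $C^\alpha$. The $W^{2,q}$ estimate with $q>n$ and Ehrling's lemma give
\[
\rho(s)\le C(s+\norm{y}_1)=C\big(s+\av{u_{\delta+s}}-\av{u_{\delta-s}}\big).
\]
This is $O(s)$ wherever the monotone function $\delta\mapsto\av{u_\delta}$ is differentiable.
\end{proof}

\section{A Priori Bounds}\label{S:apriori}

We now show that $\Se$ is precompact in $W$ and lies almost entirely below $u_{\delta+s}$. We begin with linear estimates, which are the reason for the weight $\eta$ in $\mu$.

\begin{lemma}\label{L:lin}
Let $A=-\operatorname{div}(a\nabla\,\cdot)$, with $a$ smooth, symmetric and positive definite on $\bar\Omega$, and let $q=2n/(2n-1)$. For scalar $y\in C^2(\bar\Omega)$ vanishing on $\partial\Omega$:
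\begin{itemize}
\item[(i)] $\norm{y}_{L^q(dx)}\le C\norm{Ay}_1$, and $\{y:\norm{Ay}_1\le1\}$ is precompact in $W$.
\item[(ii)] $\norm{y}_W\le\kappa\norm{Ay}_1+C_\kappa\norm{y}_1$ for every $\kappa>0$.
\item[(iii)] If $Ay+g\le h+K|\nabla y|$ with $g,h\ge0$, then $\norm{Ay}_1+\norm{g}_1\le C_K(\norm{h}_1+\norm{y}_1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $h\in L^{2n}$, solve $A\xi=h$ with zero boundary values. Since $W^{2,2n}\subset C^1$, we have $|\xi|\le C\eta\norm{h}_{L^{2n}}$. The identity $\int yh\,dx=\int\xi\,Ay\,dx$ gives the $L^q$ bound.

By interior elliptic regularity, $L^1$ bounds on $y$ and $Ay$ in a ball $B_{2R}\subset\Omega$ give precompactness in $W^{1,1}(B_R)$, and
\[
R\int_{B_R}|\nabla y|\,dx\le C\int_{B_{2R}}\big(R^2|Ay|+|y|\big)dx .
\]
Sum this over a Whitney covering of $\{\eta<t\}$, on whose balls $R$ is comparable to $\eta$. With the $L^q$ bound, we get
\[
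\int_{\{\eta<t\}}(|y|+\eta|\nabla y|)\,dx\le C(t+t^{1/(2n)})\norm{Ay}_1 .
\]
This proves precompactness in $W$. Part (ii) is then Ehrling's lemma.

(iii) Let $g'=h+K|\nabla y|-Ay\ge g$. The principal Dirichlet eigenfunction of $A$ is comparable to $\eta$. Integrating $g'$ against it gives $\norm{g'}_1\le C(\norm{h}_1+\norm{y}_W)$. The same bound follows for $\norm{g}_1$ and $\norm{Ay}_1$. Now apply (ii) with $\kappa$ small.
\end{proof}

We will use the following consequence of convexity. Given $U\in X$ and $\kappa>0$, take the tangent plane of $G_i(x,\cdot)$ at a smooth uniform approximation of $(U_i,\nabla U_i,D^2U_i)(x)$. This gives an affine operator $\mathcal L_i$ with smooth coefficients such that
\begin{equation}\label{minor}
\mathcal L_i[Q_i]\le G_i[Q_i]\ \text{ for all }Q\in X,\qquad \mathcal L_i[U_i]\ge G_i[U_i]-\kappa .
\end{equation}
It is the sum of an operator $A_i$ as in Lemma \ref{L:lin} and terms of lower order. We also note that $\Phi(t)\ge\Phi'(s)(t-s)^+$ and $\Phi'(s)>0$ for $s>0$. Hence
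\begin{equation}\label{excess}
\norm{(F[Q]-\delta-s)^+}_1\le P(Q)/\Phi'(s).
\end{equation}

\begin{lemma}\label{L:trap}
Let $\delta\in\mathcal I$. There are $\eps_1>0$ and $C$ such that $P+|J|\le C\eps$ on $\Se$ for $\eps\le\eps_1$, and $\bigcup_{\eps\le\eps_1}\Se$ is precompact in $W$. For every $s>0$ with $\delta+s\in\mathcal I$,
\begin{equation}\label{trap}
\sup_{Q\in\Se}\norm{(Q-u_{\delta+s})^+}_W=o(\eps)\qquad\text{as }\eps\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $s$; constants in this proof may depend on it. Apply \eqref{minor} with $U=u_{\delta+s}$ and $\kappa=s/3$. For $Q\in X$, put
\[
z=Q-U,\qquad S=\norm{z^+}_1,\qquad e=(F[Q]-\delta-s/3)^+ .
\]
On $\{z_i>0\}$, cooperativity gives $f_i[Q]-f_i[U]\ge-C(|z^+|+|\nabla z_i|)$. Since $F_i[U]=\delta+s$, we obtain from \eqref{minor} that
\[
A_iz_i+s/3\le e_i+C|z^+|+C|\nabla z_i|\qquad\text{on }\{z_i>0\}.
\]
Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'\le1$. The function $y=\chi(z_i)$ satisfies $A_iy\le\chi'(z_i)A_iz_i$, so that throughout $\Omega$
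\[
A_iy+\tfrac s3\chi'(z_i)\le e_i+C|z^+|+C|\nabla y| .
\]
Lemma \ref{L:lin}(iii) and \eqref{excess} give $\norm{A_iy}_1+\norm{\chi'(z_i)}_1\le C(P+S)$, where $P=P(Q)$. Let $\chi'\uparrow\mathbf 1_{(0,\infty)}$ and use parts (i) and (ii). For every $\kappa>0$,
\begin{equation}\label{gap}
\mu\{z_i>0\}+\norm{z_i^+}_{L^q}\le C(P+S),\qquad \norm{z_i^+}_W\le C\kappa(P+S)+C_\kappa S .
\end{equation}
By H\"older's inequality, $S\le C(P+S)^{1+1/(2n)}$.

If $J(Q)<J(\ul)+\eps$, then
\begin{equation}\label{Pbound}
0\le P<\eps(1+\av{Q-\ul})\le\eps(C+S).
\end{equation}
Therefore $S\le C(\eps+S)^{1+1/(2n)}$. For small $\eps$ this excludes the value $S=\eps$. Now $S$ is continuous on the connected set $\Se$ and vanishes at $\ul$. Hence $S<\eps$ on $\Se$, and then $S\le C\eps^{1+1/(2n)}$ and $P\le C\eps$. Since $\kappa$ is arbitrary in \eqref{gap}, we obtain \eqref{trap}.

For the remaining claims, use one fixed $s$. By \eqref{Pbound}, $\av{Q}>\av{\ul}-1$, so $\norm{Q}_1=2\norm{Q^+}_1-\av{Q}\le C$ and $|J|\le C\eps$. Finally, \eqref{minor} gives $A_iQ_i\le e_i+C(1+|Q|)+C|\nabla Q_i|$. Lemma \ref{L:lin}(iii) bounds $\norm{A_iQ_i}_1$, and part (i) gives precompactness.
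\end{proof}

On $\Se$, a low objective value therefore certifies accuracy.

\begin{lemma}\label{L:cert}
Let $\delta$ be regular and $\gamma>0$. There is $\gamma'>0$ such that, for all small $\eps$, every $Q\in\Se$ with $J(Q)<\eps(\gamma'-\av{u_\delta})$ satisfies
\[
\norm{Q-u_\delta}_W+\norm{F[Q]-\delta}_1\le\gamma .
\]
\end{lemma}
\begin{proof}
Let $Q_j$ satisfy the hypothesis with $\eps_j,\gamma_j'\to0$. It suffices to show that both norms tend to zero. Since $P\ge0$, we have $\av{Q_j-u_\delta}>-\gamma_j'$. By \eqref{trap} and $\rho(s)\to0$, we have $\norm{(Q_j-u_\delta)^+}_1\to0$. Thus $\norm{Q_j-u_\delta}_1\to0$, and precompactness gives convergence in $W$.

Since $P(Q_j)\to0$, \eqref{excess} gives $\norm{(F[Q_j]-\delta)^+}_1\to0$. Apply \eqref{minor} with $U=u_\delta$. The functional $Q\mapsto\av{\mathcal L[Q]+f[Q]}$ is continuous on $X$ in the norm of $W$, because $\int\eta\,A_iQ_i\,dx=\int Q_i\,A_i\eta\,dx$. Hence $\liminf_j\av{F[Q_j]-\delta}\ge-m\kappa$ for every $\kappa>0$. The negative part of $F[Q_j]-\delta$ therefore also tends to zero in $L^1(\mu)$.
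\end{proof}

\section{Stationary Sequences of the Objective Function}\label{S:stat}

We next show that training cannot stall above the level in Lemma \ref{L:cert}. Along each sequence in this section, $\delta$ and $\eps\le\eps_1$ are fixed.

\begin{definition}
A sequence $Q_j\in\Se$ is \emph{stationary}, with limit $\bar Q$, if $Q_j\to\bar Q$ in $W$ and $\liminf_jJ'(Q_j)(V-Q_j)\ge0$ for all $V$ in a dense subset of $X$.
\end{definition}

For $Q\in W$ and $V\in X$, linearize only the non-convex part of the equation:
\[
F^Q[V]=G[V]+f[Q]+Df[Q](V-Q),
\]
where $Df_i[Q]h=\sum_l\partial_{r_l}f_i[Q]h_l+\partial_pf_i[Q]\cdot\nabla h_i$. Let $J^Q(V)$ be $J(V)$ with $F[V]$ replaced by $F^Q[V]$. Since $\Phi$ is convex and nondecreasing, $J^Q$ is convex. If $Q\in X$, then $J^Q$ and $J$ have the same value and derivative at $Q$.

\begin{lemma}\label{L:test}
If $Q_j$ is stationary and $V_j\in X$ converges in $W$, then
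\[
\liminf_j\big(J^{Q_j}(V_j)-J(Q_j)\big)\ge0 .
\]
\end{lemma}
\begin{proof}
The first derivatives of $f$ in $(r,p)$ are bounded and continuous. By dominated convergence, $(Q,V)\mapsto f[Q]+Df[Q](V-Q)$ is continuous from $W\times W$ to $L^1(\mu)$. Since $\Phi$ is Lipschitz and $G[V_j]$ cancels in $F^{Q_j}[V_j]-F^{\bar Q}[V_j]$, we have
\begin{equation}\label{swap}
J^{Q_j}(V_j)-J^{\bar Q}(V_j)\to0 .
\end{equation}
Convexity gives $J^{Q_j}(V)\ge J(Q_j)+J'(Q_j)(V-Q_j)$. Using \eqref{swap} for a constant sequence, we get $J^{\bar Q}(V)\ge\limsup_jJ(Q_j)$ for $V$ in a dense set. By continuity this holds for all $V\in X$, and in particular for each $V_j$. A second use of \eqref{swap} finishes the proof.
\end{proof}

No bound on $D^2V_j$ is required, so $V_j$ may depend nonlinearly on $Q_j$. Let $v,Q\in X$, and let $\varphi\in C^2(\R)$ be convex with $\varphi(0)=0$ and $0\le\varphi'\le1$. Set
\begin{equation}\label{V}
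z=v-Q,\qquad V=Q+\varphi(z)\in X .
\end{equation}
If $Q_j$ converges in $W$, so do the corresponding $V_j$. Write $\varphi_i,\varphi_i',\varphi_i''$ for the values at $z_i$. The triple $(V_i,\nabla V_i,D^2V_i)$ equals
\[
(1-\varphi_i')(Q_i,\nabla Q_i,D^2Q_i)+\varphi_i'(v_i,\nabla v_i,D^2v_i)+(\varphi_i-\varphi_i'z_i,\ 0,\ \varphi_i''\nabla z_i\otimes\nabla z_i).
\]
Convexity and ellipticity of $G_i$, and the bound on $\partial_rG_i$, give $F_i^Q[V]-\delta\le(1-\varphi_i')(F_i[Q]-\delta)+E_i$, where
\begin{align}
E_i={}&\varphi_i'(F_i[v]-\delta)+\varphi_i'(f_i[Q]-f_i[v])+Df_i[Q]\varphi(z)\notag\\
&+C|\varphi_i-\varphi_i'z_i|-\lambda\varphi_i''|\nabla z_i|^2 .\label{E}
\end{align}
Since $\Phi$ is convex, $\Phi(0)=0$ and $0\le\Phi'\le1$,
\begin{equation}\label{key}
\Phi(F_i^Q[V]-\delta)\le(1-\varphi_i')\,\Phi(F_i[Q]-\delta)+E_i^+ .
\end{equation}
In the next two proofs we take $Q=Q_j$ in \eqref{V}, suppress the index $j$ on $z$, $V$ and $E$, and write $\bar z=v-\bar Q$.

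\begin{lemma}\label{L:raise}
Let $s>0$ and $\delta-s\in\mathcal I$. For all small $\eps$, the limit of every stationary sequence satisfies $\bar Q\ge u_{\delta-s}$ almost everywhere.
\end{lemma}
\begin{proof}
Take $\varphi=0$ on $(-\infty,0]$ and $\varphi'(t)=t^2/(1+t)^2$ for $t>0$. Then, for $t>0$,
\[
\tfrac13t\varphi'(t)\le\varphi(t)\le t\varphi'(t),\qquad \varphi'(t)/\varphi''(t)=\tfrac12t(1+t).
\]
Suppose $F[v]\le\delta-s$, and put $Z=\max_lz_l^+$. By cooperativity, the terms with $l\ne i$ in $Df_i[Q]\varphi(z)$ are nonpositive, and $f_i[Q]-f_i[v]\le C(Z+|\nabla z_i|)$ where $z_i>0$. Hence, by \eqref{E} and Young's inequality,
\begin{equation}\label{Eup}
E_i\le\varphi_i'\big(-s+CZ+C|\nabla z_i|\big)-\lambda\varphi_i''|\nabla z_i|^2\le\varphi_i'\big(-s+C_1(Z+Z^2)\big).
\end{equation}
The constants depend only on $F$.

\underline{Step 1:} $\bar Q\ge\ul$. Take $v=\ul$. By \eqref{Eup}, $\sum_iE_i^+\le C_s\varphi'(Z)Z^2$. On the other hand, replacing $Q$ by $V$ lowers the second term of \eqref{Obj}, summed over $i$, pointwise by at least
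\[
\eps^{-1}\big(Z^2-(Z-\varphi(Z))^2\big)\ge\eps^{-1}Z\varphi(Z)\ge(3\eps)^{-1}\varphi'(Z)Z^2 .
\]
If $3\eps C_s\le1$, then \eqref{key} gives $J^{Q_j}(V)-J(Q_j)\le-\eps\av{\varphi(z)}$. By Lemma \ref{L:test}, $\av{\varphi(\bar z)}=0$, that is, $\bar Q\ge\ul$.

\underline{Step 2:} Choose $\tau>0$ with $C_1(2\tau+4\tau^2)\le s$. Let $v_0,\dots,v_K$ be the chain of Lemma \ref{L:chain} at level $\delta-s$. Suppose $\bar Q\ge v_{k-1}$, and take $v=v_k$. Then $\bar z\le\tau$, so $\mu\{Z>2\tau\}\to0$ as $j\to\infty$. The two bounds in \eqref{Eup} give
\[
E_i^+\le C(|z|+|\nabla z|)\mathbf 1_{\{Z>2\tau\}} .
\]
Since $z$ converges in $W$, the right side tends to zero in $L^1(\mu)$. The second term of \eqref{Obj} does not increase, because $V\ge Q$. Thus $J^{Q_j}(V)-J(Q_j)\le-\eps\av{\varphi(z)}+o(1)$, and Lemma \ref{L:test} gives $\bar Q\ge v_k$. By induction, $\bar Q\ge v_K=u_{\delta-s}$.
\end{proof}

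To bound $J(Q_j)$, we must also show that $P(Q_j)$ is small compared with $\eps$. For this we move $Q_j$ downward.

\begin{lemma}\label{L:lower}
Let $\delta$ be regular and $\gamma'>0$. For all small $\eps$, every stationary sequence satisfies $\limsup_jJ(Q_j)<\eps(\gamma'-\av{u_\delta})$.
\end{lemma}
\begin{proof}
Let $\omega(t)=\min(t,t^2)$. By Taylor's theorem and Assumption \ref{A:pde},
\[
\big|f_i[Q]+Df_i[Q]z-f_i[v]\big|\le C_2\big(\omega(|z|)+\omega(|\nabla z_i|)\big).
\]
Fix $t_0>0$ and a convex $\varphi\in C^2(\R)$ with $\varphi(0)=0$, $\frac14\le\varphi'\le\frac34$, $\varphi''$ bounded, and $\lambda\varphi''\ge C_2$ on $[-t_0,t_0]$. We have
\[
Df_i[Q]\varphi(z)=\varphi_i'\,Df_i[Q]z+\sum_l\partial_{r_l}f_i[Q]\,(\varphi_l-\varphi_i'z_l),
\]
and $|\varphi_l-\varphi_i'z_l|\le C\omega(|z|)$ for all $i,l$. With $v=u_{\delta-s}$, \eqref{E} therefore yields
\begin{equation}\label{Edown}
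E_i^+\le\big(C_3\,\omega(|z|)-s/4\big)^++C_2|\nabla z_i|\mathbf 1_{\{|z_i|>t_0\}} .
\end{equation}
The constants $C_2,C_3,t_0$ do not depend on $s$ or $\eps$. Since $\delta$ is regular, we can fix $s$ so small that $\rho=\rho(s)$ satisfies
\[
4C_3\rho^2\le s/4,\qquad 2\rho\le t_0,\qquad 10\rho\le\gamma' .
\]

Let $y=(\bar Q-u_{\delta+s})^+$. The positive part is continuous on $W$, so \eqref{trap} gives $\norm{y}_W=o(\eps)$, uniformly over stationary sequences. By Lemma \ref{L:raise}, $\bar z\le0$ for small $\eps$. Hence $|\bar z|\le|y|+\rho$ and $|\bar z_i|\le y_i+\rho$.

The first term in \eqref{Edown}, evaluated at $\bar z$, vanishes unless $|\bar z|>2\rho$, in which case it is at most $2C_3|y|$. On $\{|\bar z_i|\ge t_0\}$ we have $y_i\ge t_0/2$, and so $|\nabla\bar z_i|\le|\nabla y_i|+Cy_i$ there. Since $z\to\bar z$ in $W$, it follows that
\[
\limsup_j\norm{E^+}_1\le C\norm{y}_W=o(\eps).
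\]

Pointwise, $V_i$ is a convex combination of $Q_i$ and $v_i\ge\ul_i$, with weight at most $\frac34$ on $Q_i$. Thus $(\ul-V)^+\le\frac34(\ul-Q)^+$. Together with \eqref{key}, this gives
\[
J^{Q_j}(V)-J(Q_j)\le-\tfrac14P(Q_j)+\norm{E^+}_1+\eps\norm{z}_1 .
\]
Lemma \ref{L:test} now shows that $\limsup_jP(Q_j)\le4\rho\eps+o(\eps)$. Since $\av{\bar Q}\ge\av{u_{\delta-s}}\ge\av{u_\delta}-\rho$, we conclude that
\[
\limsup_jJ(Q_j)\le\eps(5\rho-\av{u_\delta})+o(\eps),
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{T:dir}
Let $\delta$ be regular and $\gamma'>0$. For each sufficiently small $\eps$, there are $c_0>0$ and finitely many $V^1,\dots,V^K\in\mathcal D$ such that every $Q\in\Se$ with $J(Q)\ge\eps(\gamma'-\av{u_\delta})$ satisfies
\[
\min_{k\le K}J'(Q)(V^k-Q)\le-c_0 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{L:dense}, there is a sequence $V^k\in\mathcal D$ which is dense in $X$. If the claim fails, there are $Q_j\in\Se$ with $J(Q_j)\ge\eps(\gamma'-\av{u_\delta})$ and $J'(Q_j)(V^k-Q_j)>-1/j$ for all $k\le j$. By Lemma \ref{L:trap}, a subsequence converges in $W$. This subsequence is stationary, which contradicts Lemma \ref{L:lower}.
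\end{proof}

\section{Global Convergence of the Finite Neural Network}\label{S:conv}

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:pde}--\ref{A:loss} hold, and let $\delta\in\mathcal I$ be regular, as almost every $\delta$ is. For every $\gamma>0$ there is $\eps_0>0$ with the following property. For each $\eps\in(0,\eps_0)$ there is $T<\infty$ such that, with probability tending to one as $N\to\infty$, the solution of \eqref{GD} is global and
\[
\sup_{t\ge T}\Big(\norm{Q^N(t)-u_\delta}_W+\norm{F[Q^N(t)]-\delta}_1\Big)\le\gamma .
\]
\end{theorem}
\begin{proof}
Take $\gamma'$ from Lemma \ref{L:cert}. Let $\eps$ be small enough for that lemma and for Theorem \ref{T:dir}, and so that $|J|\le\frac12$ on $\Se$. Let $\zeta^k$ represent $V^k$ in \eqref{D}, and put $B=1+\max_k\sup|\zeta^k|$. Choose $T$ with
\begin{equation}\label{T}
\int_0^T\frac{c_0^2}{4(B+\sqrt t)^2}\,dt>1 .
\end{equation}
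This is possible because the integral diverges logarithmically.

With probability tending to one, the first conclusions of Lemma \ref{L:lazy} hold, and the quantity in \eqref{lazy} is at most $c_0/2$ for each $V^k$. On this event, suppose that $J(Q^N(T))\ge\eps(\gamma'-\av{u_\delta})$. By monotonicity the same is true at every $t\le T$. At each such time, Theorem \ref{T:dir} provides a $V^k$ whose vector $\xi$ satisfies
\[
c_0/2\le\dot\vartheta(t)\cdot(\xi-\vartheta(t))\le|\dot\vartheta(t)|_2\,(B+\sqrt t).
\]
Then \eqref{T} contradicts \eqref{energy}. Hence $J(Q^N(t))<\eps(\gamma'-\av{u_\delta})$ at $t=T$, and therefore for all $t\ge T$. Since $Q^N(t)\in\Se$, Lemma \ref{L:cert} completes the proof.
\end{proof}

\begin{corollary}\label{C:main}
For every $\gamma>0$ there is $\delta_0>0$ such that, for almost every $\delta\in(0,\delta_0)$ and all sufficiently small $\eps$, there is $T<\infty$ with
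\[
\lim_{N\to\infty}\mathbb P\Big[\sup_{t\ge T}\Big(\norm{Q^N(t)-u_*}_W+\norm{F[Q^N(t)]}_1\Big)\le\gamma\Big]=1 .
\]
\end{corollary}
\begin{proof}
Choose $\delta_0$ so that $\norm{u_\delta-u_*}_W+m\delta\le\gamma/2$ for $0<\delta<\delta_0$, and apply Theorem \ref{T:main} with $\gamma/2$.
\end{proof}

\section{Isaacs Equations and Comparison with the Squared Residual}\label{S:app}

\subsection{Viscosity Solutions of Isaacs Equations}

Systems give access to equations that are neither convex nor concave in the Hessian. Consider
\begin{equation}\label{Isaacs}
\min_{i\le m}\max_{j\le m'}\big(L^{ij}u-g^{ij}\big)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $L^{ij}u=-a^{ij}:D^2u+b^{ij}\cdot\nabla u+d^{ij}u$. The data are smooth on $\bar\Omega$, each matrix $a^{ij}$ is positive definite, and $d^{ij}>0$. Under these conditions, an upper semicontinuous viscosity subsolution lies below a lower semicontinuous supersolution if it does so on $\partial\Omega$ \cite[Theorem 3.3 and Example 3.6]{CIL}.

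Following the penalization of Evans and Friedman \cite{EF}, define for $k\ge1$
\[
F_i^k[u]=G_i^k[u_i]-k\sum_{l=1}^m\Phi(u_l-u_i),\qquad G_i^k[v]=\frac1k\log\sum_{j}e^{k(L^{ij}v-g^{ij})} .
\]
This system satisfies Assumption \ref{A:pde}(a). For large $R$, the function $\psi=1-e^{-R\eta}$ has $L^{ij}\psi>0$ on $\bar\Omega$ for all $i,j$. Indeed, the term $R^2e^{-R\eta}a^{ij}\nabla\eta\cdot\nabla\eta$ dominates the terms of order $R$ near $\partial\Omega$, and $d^{ij}\psi$ dominates them elsewhere. Assumption \ref{A:bar} therefore holds with $\ul_i=-K\psi$ and $\ol_i=K\psi$, for a constant $K$ independent of $k$.

\begin{theorem}\label{T:isaacs}
Let Assumptions \ref{A:net} and \ref{A:loss} hold, let $u$ be the viscosity solution of \eqref{Isaacs}, and let $\gamma>0$. Train the network \eqref{Net} on the system $F^k$. For all large $k$, almost every small $\delta>0$ and all small $\eps$, chosen in this order, there is $T<\infty$ with
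\[
\lim_{N\to\infty}\mathbb P\Big[\sup_{t\ge T}\max_i\norm{Q_i^N(t)-u}_{L^1(\Omega)}\le\gamma\Big]=1 .
\]
\end{theorem}
\begin{proof}
Let $u^k$ be the solution $u_*$ of the system $F^k=0$. By Corollary \ref{C:main}, it suffices to show that $u_i^k\to u$ uniformly. We use half-relaxed limits \cite[Section 6]{CIL}. Let $U$ be the upper limit of $\max_iu_i^k$ and $U_i$ the lower limit of $u_i^k$. Since $|u_i^k|\le K\psi$, these are bounded and vanish on $\partial\Omega$. Note that $G_i^k$ converges uniformly to $G_i^\infty[v]=\max_j(L^{ij}v-g^{ij})$.

The coupling term vanishes for a largest component of $u^k$. Hence $\max_iu_i^k$ is a viscosity subsolution of $\min_iG_i^k=0$, and $U$ is a subsolution of \eqref{Isaacs}.

Suppose a smooth function touches $U_i$ strictly from below at $x\in\Omega$. Along a subsequence, its vertical translates touch $u_i^k$ from below at points $x_k\to x$ with $u_i^k(x_k)\to U_i(x)$. The value of $G_i^k$ on these test functions at $x_k$ is bounded, and it is at least $k\sum_l\Phi(u_l^k-u_i^k)(x_k)\ge0$. This shows that $U_i$ is a supersolution of $G_i^\infty=0$, and that $U_l(x)\le U_i(x)$ for all $l$.

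Every $x\in\Omega$ is a limit of such touching points $x'$ with $U_i(x')\le U_i(x)$, obtained by minimizing $U_i+R|\cdot-x|^2$ with $R\to\infty$. By lower semicontinuity, $U_l\le U_i$ everywhere. Thus all $U_i$ coincide, and they form a supersolution of \eqref{Isaacs}. Comparison gives $U\le U_i$, which proves uniform convergence to the viscosity solution.
\end{proof}

\subsection{Failure of the Squared Residual}

Let $\lambda_1$ and $e_1>0$ be the principal Dirichlet eigenvalue and eigenfunction of $-\Delta$. Choose $f\in C_c^\infty(\R)$ with $f(r)=-\lambda_1r-r^2$ for $|r|\le1$, and consider, for $K>0$,
\begin{equation}\label{ex}
-\Delta u+f(u)=Ke_1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Assumption \ref{A:bar} holds with $\ul=0$ and $\ol$ a large multiple of $(-\Delta)^{-1}1$. The network \eqref{Net} is then exactly that of \cite{SSC}, and Corollary \ref{C:main} applies to it.

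\begin{theorem}\label{T:fail}
For large $K$, equation \eqref{ex} has exactly one weak solution in $H_0^1$, and it is not zero. Let $Q^N(t)$ be the network along any continuous parameter path which starts from the initialization in Assumption \ref{A:net} and does not increase
\[
I(Q)=\tfrac12\norm{-\Delta Q+f(Q)-Ke_1}_{L^2}^2 .
\]
Then $\sup_{t\ge0}\norm{Q^N(t)}_{H^2}\to0$ in probability as $N\to\infty$. In particular, this holds for the clipped gradient descent of \cite{SSC}.
\end{theorem}
\begin{proof}
Since $f$ is bounded, every weak solution satisfies $u\ge(K/\lambda_1-C)e_1$. Hence $f(u)=0$ outside a set $E_K$, independent of $u$, whose measure tends to zero as $K\to\infty$. The difference $y$ of two solutions satisfies $\int|\nabla y|^2\le C\int_{E_K}y^2$. The Sobolev and H\"older inequalities give $y=0$ for large $K$. The function $u_*$ is a solution, and zero is not.

Fix $q\in(2,4]$ with $H^2\subset L^q$. Then $|f(r)+\lambda_1r|^2+|f(r)+\lambda_1r+r^2|\le C|r|^q$. For $h\in H^2\cap H_0^1$,
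\begin{align*}
I(h)-I(0)&=\tfrac12\norm{-\Delta h+f(h)}_{L^2}^2-K\int e_1(\lambda_1h+f(h))\,dx\\
&\ge\tfrac14\norm{\Delta h+\lambda_1h}_{L^2}^2+K\int e_1h^2\,dx-C\norm{h}_{H^2}^q .
\end{align*}
The quadratic form in the last line is positive definite and is a compact perturbation of $\frac14\norm{\Delta h}_{L^2}^2$. It is therefore coercive, and $I(h)-I(0)\ge c\norm{h}_{H^2}^2$ on a small ball around zero. We have $Q^N(0)\to0$ in $H^2$, and so $I(Q^N(0))\to I(0)$, in probability. With probability tending to one the path cannot leave the ball, and $c\norm{Q^N(t)}_{H^2}^2\le I(Q^N(0))-I(0)$ for all $t$.
\end{proof}

\end{document}
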